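# Pruning the Multiverse: A Short Proof that River with Parallel Universe Tiebreaking is in P

Claude

*Autonomous unpublished manuscript*

## Abstract

The *River* voting method builds a tree from the edges of the margin graph, strongest edges first, and elects its root. When margins are tied, the result can depend on the order of the edges. *Parallel Universe Tiebreaking* (PUT) returns every alternative that wins under at least one order. Malanowski proved that the River PUT winners can be computed in polynomial time. Döring, Malanowski and Neubert gave a second algorithm.

We give a shorter, self-contained proof. A single pruning rule produces a subgraph of the margin graph from which the winners can be read off, and three short lemmas establish correctness. Given the margin graph of any election with $n$ alternatives, we find all winners, each with a tiebreak under which it wins, in time $\mathcal O(n^4)$. With a published data structure for strongly connected components, the set of winners can be found in time $\mathcal O(n^2\log n)$.

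# 1 Introduction

### Motivation

The outcome of an election should not depend on the names of the alternatives. This requirement, called *neutrality*, is easily lost when a voting method has to break ties. Parallel Universe Tiebreaking restores it by considering all tiebreaks at once. There can be exponentially many of them, so it is not clear that the resulting method can be evaluated efficiently.

### From Ranked Pairs to River

Tideman's *Ranked Pairs* [Tid87] goes through the pairwise defeats by decreasing margin and keeps each defeat that closes no cycle. Brill and Fischer [BF12] showed that recognizing its PUT winners is NP-complete.

*River* was proposed by Heitzig [Hei04] and analyzed by Döring, Brill and Heitzig [DBH26]. It adds the rule that at most one defeat is kept against each alternative. Both methods elect *immune* alternatives, which can answer every defeat with a path of at least equally strong defeats leading back. The immune alternatives are the winners of *Split Cycle* [HP23].

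### River with Parallel Universe Tiebreaking

We know of two proofs that River with PUT is tractable.

Malanowski [Mal25] builds a *semi-River diagram*, which contains every River diagram, in time $\mathcal O(n^5)$. It uses one rule for branchings and another for cycles. Prim's algorithm then extracts a tree, and the tiebreak favors the edges of this tree. The analysis develops a theory of recursive strongest paths and ends in an induction with nested case distinctions.

Döring, Malanowski and Neubert [DMN26] read the winners directly from their *Fused-Universe diagram*. Their algorithm also has separate rejection tests for branchings and cycles, and it maintains four edge states and three vertex states.

### The Goal of this Paper

We prove the main theorem of [Mal25] for all preference profiles, including the construction of a winning tiebreak, with a much shorter argument.

Several ingredients come from earlier work. The plan of a containing diagram, a Prim tree and a tiebreak favoring that tree is Malanowski's, and our pruning rule is essentially his branching rule. Reading the winners from such a diagram was done in [DMN26]. Certifying an outcome by the paths it contains is in the spirit of Zavist and Tideman's description of the outcomes of Ranked Pairs [ZT89].

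What is new is that the rule for cycles can be dropped, and that dropping it makes the analysis easy. Without it, the diagram contains, along with any edge, all stronger edges into the same alternative. This permits one direct argument about Prim's algorithm (Lemma 3.7), which replaces the recursive strongest paths and the nested cases. No edge states are needed.

# 2 Preliminaries

## 2.1 Elections and Margin Graphs

A preference profile $\mathbf P$ is a list of linear orders on a set $A$ of $n\ge2$ alternatives. The *margin* $m(x,y)$ is the number of voters who rank $x$ above $y$, minus the number who rank $y$ above $x$. The *margin graph* has vertex set $A$ and edge set

$$E=\{(x,y) : x\ne y,\ m(x,y)\ge 0\}.$$

The edge $(x,y)$ has *tail* $x$ and *head* $y$. One edge is *stronger* than another if its margin is strictly larger. An edge *leaves* a set of alternatives if its tail is in the set and its head is not. Paths are directed, and we identify subgraphs with their edge sets.

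Our runtimes take the margin graph as input. It can be computed from $\ell$ ballots in time $\mathcal O(\ell n^2)$.

The following notion is the one underlying immunity.

**Definition 2.1.** A set $F\subseteq E$ *rebuts* an edge $(z,y)\in E$ if $F$ contains a path from $y$ to $z$ whose edges all have margin at least $m(z,y)$.

## 2.2 Definition of River

A *tiebreak* is a linear order of $E$ in which margins do not increase.

**Definition 2.2 (River).** Given a tiebreak $o$, River starts with no edges and processes $E$ in the order $o$. It accepts the edge $(x,y)$ unless one of the following conditions holds:

- **[BC]** An edge into $y$ has already been accepted.
- **[CC]** The edges accepted so far contain a path from $y$ to $x$.

The accepted edges form the *River diagram* $D(o)$. An alternative *wins* under $o$ if it has no incoming edge in $D(o)$.

The diagram is acyclic, so there is a winner. There cannot be two: they would be joined by a rejected edge, and either condition would give one of them an incoming edge. Hence $D(o)$ is a spanning tree directed away from the winner.

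**Definition 2.3.** $\operatorname{RV-PUT}(\mathbf P)$ is the set of alternatives that win under at least one tiebreak.

# 3 Results

### Overview

Fix a profile $\mathbf P$. The proof has three steps.

1. We prune the margin graph, which eliminates some alternatives. Every River PUT winner survives (Section 3.1).
2. From a survivor $w$ we grow a tree in the pruned graph. This tree rebuts every edge that River might prefer to a tree edge (Section 3.2).
3. A tiebreak favoring this tree therefore makes $w$ win (Section 3.3).

Section 3.4 combines these steps into the main theorem.

## 3.1 The Pruned Diagram

**Definition 3.1 (The pruning process).** Start with $H=\emptyset$ and with all alternatives *active*. For each margin $k$ occurring in $E$, from largest to smallest, perform *round $k$*:

1. Add to $H$ all edges of margin $k$ whose head is active.
2. For each edge $(z,y)$ just added, make $y$ inactive if $H$ contains no path from $y$ to $z$.

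From now on, $H$ denotes the final set, which we call the *pruned diagram*. The alternatives still active at the end are the *survivors*.

The correctness proof uses only the following two properties of this process.

**Observation 3.2.**

- **(a)** An edge $(x,y)\in E$ lies in $H$ if and only if $H$ rebuts every stronger edge of $E$ into $y$.
- **(b)** An alternative $w$ survives if and only if $H$ rebuts every edge of $E$ into $w$.

*Proof.* During Step 2 of round $k$, the edges present are exactly the edges of $H$ with margin at least $k$. So an active alternative stays active in round $k$ if and only if $H$ rebuts all edges of margin $k$ into it. Consequently, an alternative is active at any point between rounds if and only if $H$ rebuts all edges into it whose margins have been processed. Both statements follow. ∎

**Example 3.3.** Consider four alternatives with

$$m(d,b)=8,\quad m(a,b)=m(b,c)=m(c,d)=6,\quad m(c,a)=4,\quad m(a,d)=2.$$

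Round 8 adds $(d,b)$ and makes $b$ inactive. Round 6 therefore omits $(a,b)$. It adds $(b,c)$ and $(c,d)$, which both lie on the cycle $d\to b\to c\to d$. Round 4 adds $(c,a)$ and makes $a$ inactive. Round 2 adds $(a,d)$, which is rebutted by $d\to b\to c\to a$.

The survivors are $c$ and $d$. The alternative $a$ is immune in the margin graph, but its rebutting path $a\to b\to c$ uses the pruned edge.

**Lemma 3.4.** For every tiebreak $o$, we have $D(o)\subseteq H$, and the winner under $o$ survives.

*Proof.* Write $D=D(o)$. Suppose that $y$ still has no incoming edge after River has processed $(z,y)$. Then $(z,y)$ was rejected by [CC]. The path responsible consists of earlier edges, so $D$ rebuts $(z,y)$. In particular:

1. If $(x,y)\in D$, then $D$ rebuts every stronger edge into $y$.
2. $D$ rebuts every edge into the winner.

Assume that $D\not\subseteq H$, and choose $(x,y)\in D\setminus H$ with maximum margin. The rebutting paths in statement 1 consist of edges of $D$ stronger than $(x,y)$, so they lie in $H$. Observation 3.2(a) gives $(x,y)\in H$, a contradiction.

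Thus $D\subseteq H$. By statement 2 and Observation 3.2(b), the winner survives. ∎

## 3.2 The Rebutting Tree

As in [Mal25], we use a directed version of Prim's algorithm [Pri57].

**Definition 3.5.** Given $w\in A$, start with the *explored set* $\{w\}$. While some edge of $H$ leaves the explored set, select such an edge of maximum margin and add its head to the explored set. Let $S_w$ be the final explored set, and let $T_w$ be the set of selected edges.

By construction, $T_w$ is a tree on $S_w$ directed away from $w$.

**Definition 3.6.** For $y\in S_w\setminus\{w\}$, let $p(y)$ be the margin of the edge of $T_w$ into $y$. Put $p(w)=-\infty$.

The next lemma is the central step.

**Lemma 3.7.** Let $w$ be a survivor. Then $T_w$ rebuts every edge $(z,y)\in E$ with $y\in S_w$ and $m(z,y)>p(y)$.

*Proof.* The set $H$ rebuts all edges into $y$ of margin greater than $p(y)$. This is Observation 3.2(b) if $y=w$, and otherwise Observation 3.2(a) applied to the tree edge into $y$. In particular, $H$ rebuts $(z,y)$ and all stronger edges into $y$. By Observation 3.2(a), we also have $(z,y)\in H$.

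Call an edge *heavy* if it lies in $H$ and has margin at least $m(z,y)$. Call a set of alternatives *closed* if no heavy edge leaves it. We consider two stages of Prim's algorithm.

- Let $X$ be the explored set just before $y$ is added, with $X=\emptyset$ if $y=w$. It is closed, because it is empty or the strongest edge of $H$ leaving it has margin $p(y)<m(z,y)$.
- Let $Y$ be the first explored set that contains $y$ and is closed. It exists because $S_w$ is closed.

The edge $(z,y)$ is heavy and $y\notin X$, so $z\notin X$. There is a path of heavy edges from $y$ to $z$ and $y\in Y$, so $z\in Y$. Hence $z\in Y\setminus X$.

Every $v\in Y\setminus X$ other than $y$ was added at a time when the explored set was not closed. Its tree edge is therefore heavy. The tail of that edge was explored before $v$, and it is not in $X$ because $X$ is closed. So the tail lies in $Y\setminus X$ as well.

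Following tree edges backwards from $z$, we thus stay in $Y\setminus X$ and use only heavy edges until we arrive at $y$. This path shows that $T_w$ rebuts $(z,y)$. ∎

## 3.3 A Tiebreak That Favors the Tree

**Definition 3.8.** Let $o_w$ be any tiebreak that, among edges of equal margin, places those in $T_w$ first.

**Lemma 3.9.** Let $w$ be a survivor. Under $o_w$, River accepts an edge with head in $S_w$ if and only if that edge lies in $T_w$. In particular, $w$ wins.

*Proof.* We use induction along $o_w$. Let $e=(x,y)$ with $y\in S_w$, and assume the claim for all earlier edges.

*Suppose that $e\in T_w$.* Since $e$ is the only tree edge into $y$, the induction hypothesis rules out [BC]. If [CC] held, we could follow the accepted path backwards from $x\in S_w$ to $y$. Each edge we meet has its head in $S_w$, hence lies in $T_w$, and hence has its tail in $S_w$. Together with $e$, these edges would form a cycle in $T_w$. So $e$ is accepted.

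*Suppose that $e\notin T_w$.* All tree edges of margin at least $m(e)$ precede $e$, so they have been accepted. If $m(e)\le p(y)$, one of them enters $y$, and [BC] holds. Otherwise, by Lemma 3.7, they contain a path from $y$ to $x$, and [CC] holds. So $e$ is rejected.

No edge of $T_w$ enters $w$, so $w$ wins. ∎

## 3.4 Computing the River PUT Winners

### Proof of Correctness and Polynomial Runtime

**Theorem 3.10.** For every preference profile $\mathbf P$ and every $w\in A$, the following are equivalent:

1. $w\in\operatorname{RV-PUT}(\mathbf P)$.
2. $w$ survives the pruning process.
3. $w$ wins River under $o_w$.

If these hold, then $D(o_w)=T_w$.

*Proof.* Lemma 3.4 shows that 1 implies 2, and Lemma 3.9 shows that 2 implies 3. By definition, 3 implies 1.

If the statements hold, then $D(o_w)$ is a spanning tree rooted at $w$ and contained in $H$. So $w$ reaches every alternative in $H$, and $S_w=A$. Lemma 3.9 now gives $D(o_w)=T_w$. ∎

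**Theorem 3.11 (Main theorem).** Given the margin graph of any preference profile $\mathbf P$ on $n$ alternatives, the set $\operatorname{RV-PUT}(\mathbf P)$ can be computed in time $\mathcal O(n^4)$. Within the same bound, one obtains for every winner a tiebreak under which it wins and the corresponding River diagram.

*Proof.* There are $\mathcal O(n^2)$ edges. The pruning process sorts them and runs at most one breadth-first search per edge, which takes time $\mathcal O(n^4)$ in total. For each survivor $w$, we obtain $T_w$ by at most $n$ scans of $H$ and $o_w$ by one sort, in time $\mathcal O(n^3)$. Theorem 3.10 shows that the output is correct. ∎

### A Faster Implementation

The proof of the main theorem is complete and has used no outside result. To improve the runtime, we use a data structure of Bender, Fineman, Gilbert and Tarjan [BFGT16]. It maintains the strongly connected components of an initially edgeless directed graph on $n$ vertices under edge insertions, in total time $\mathcal O(n^2\log n)$. The components are stored as disjoint sets, so testing whether two vertices share a component takes time $\mathcal O(\log n)$.

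**Corollary 3.12.** Given the margin graph, the set $\operatorname{RV-PUT}(\mathbf P)$, together with a winning tiebreak for any one chosen winner, can be computed in time $\mathcal O(n^2\log n)$.

*Proof.* When Step 2 of Definition 3.1 examines $(z,y)$, this edge is already present. So there is a path from $y$ to $z$ if and only if $y$ and $z$ share a strongly connected component. After sorting, the process therefore needs only $\mathcal O(n^2)$ insertions and component tests.

Prim's algorithm with a binary heap of edges takes time $\mathcal O(n^2\log n)$, and so does the sort that produces $o_w$. ∎

# 4 Conclusions & Outlook

### Conclusions

The River PUT winners are exactly the alternatives that can rebut all their incoming edges inside the pruned diagram. To build this diagram, it suffices to stop admitting edges into an alternative after the first round in which it suffers an unrebutted defeat. Every River diagram obeys this restriction, and for each survivor Prim's algorithm finds a River diagram in which it wins.

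### Future Work

The pruned diagram may contain edges that occur in no River diagram, such as $(a,d)$ in Example 3.3. Such edges do no harm here, but we do not settle the question from [Mal25, DMN26] of computing the exact union of all River diagrams. The description of the winners in Theorem 3.10 does not mention tiebreaks, so it may help with the axiomatic study of River with PUT that both works propose.
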